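\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vo}{\bm{o}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\acosh}{acosh}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\margin}{margin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}[theorem]{Remark}
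\numberwithin{equation}{section}

\title{A short analysis of adversarial large-margin learning\\ in hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Weber, Zaheer, Rawat, Menon and Kumar states that gradient descent on adversarial examples drives the logistic loss to zero and finds a large-margin classifier in hyperbolic space in polynomial time. We give an elementary one-page proof of a corrected form of this theorem. The proof shows that some iterate has small loss, and that later iterates cannot move far from the best one. It uses no smoothness estimate and allows every constant step size and every initialization. The printed statement needs two corrections, and counterexamples show that both are unavoidable. The iterates must not be rescaled during training. With data margin $\gamma_H$ and adversarial budget $\alpha$, the geometric margin guaranteed is $\alpha$, which gives the printed value $\gamma_H-\alpha$ exactly when $\alpha\ge\gamma_H/2$.
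\end{abstract}

\section{Introduction}\label{sec:intro}

Tree-like data is often embedded in hyperbolic space, and it is natural to classify it there with a hyperplane of large margin. \citet{weber} proposed to find such a hyperplane by adversarial training: move each training point by at most $\alpha$ so as to maximize its logistic loss, then take a gradient step. For data separable with margin $\gamma_H$, their main result (Thms.~4.3 and~4.4 of the revised arXiv version) has two parts.
\begin{enumerate}[label=(\Alph*),itemsep=0mm]
\item With a constant step size, the loss on the adversarial examples tends to zero.
\item With a step size proportional to $\sinh^2(\gamma_H-\alpha)$, margin $\gamma_H-\alpha$ is reached after a number of steps polynomial in $1/\sinh(\gamma_H-\alpha)$.
\end{enumerate}
Their argument passes through Danskin's theorem, a Hessian bound, a descent lemma and a telescoping lemma. Most of this serves to show that the robust loss decreases at every step, which is delicate because that loss is not smooth. Is monotonicity needed at all? We show that it is not. The contributions of this paper are as follows.
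\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item For the plain gradient update, we prove (A) with last-iterate rate $O(\ln^2t/t)$ (Thm.~\ref{thm:loss}). After polynomially many steps, every iterate has \emph{functional} margin above $\sinh(\gamma_H-\alpha)$ on all perturbed examples and \emph{geometric} margin above $\alpha$ on the data (Thm.~\ref{thm:margin}). The argument extends to sampled batches (Thm.~\ref{thm:sgd}).
\item We show that the remainder of the printed statement is false. The printed algorithm rescales each iterate to $\vw*\vw=-1$, and with this step both (A) and (B) fail (Thm.~\ref{thm:rescale}). With or without it, no geometric margin larger than $\alpha$ can be guaranteed (Thm.~\ref{thm:sharp}).
\end{enumerate}
We therefore do not prove the theorem word for word. We prove the version that the calculations of \citet[App.~B.4]{weber} address: they use the update without rescaling, and they arrive at a bound on the functional margin, which is then read as a geometric one.

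\medskip\noindent\textbf{Related work.}
The Euclidean prototype is due to \citet{charles}, who obtain margin $\alpha$. They restrict the step size and show that the iterates stay in a region where the robust loss is smooth. \citet{li} also argue by descent with small steps. For ordinary logistic regression, \citet{wu} bound the \emph{average} loss at any step size by shifting a comparator along the separating direction, building on \citet{novikoff} and \citet{ji}. Our Lemma~\ref{lem:sum} is their argument applied to perturbed points. For the \emph{last} iterate, they show that the loss eventually decreases monotonically.

The closest result is that of \citet{feng}. For $\ell_\infty$ perturbations, they show that eventual monotonicity can fail, and they nevertheless obtain a last-iterate rate $\tilde O(1/t)$ at any step size, with instance-dependent constants. They deduce it from a finer theorem on the limiting direction, proved with an orthogonal decomposition and a specially built sequence of comparison points. We replace both routes to the last iterate by a short induction around the best iterate. Using an earlier iterate as comparator is a known device for subgradient methods \citep{shamir}; it becomes very simple here because the loss bounds the gradient. Finally, \citet{tabaghi} refuted an earlier version of the hyperbolic perceptron of \citet{weber} and gave a convergent one. Like them, we measure progress in the ambient Euclidean space.

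\section{Background and notation}

\subsection{Hyperbolic space}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm on $\R^{d+1}$. With $\hat\vx=(x_0,-x_1,\dots,-x_d)$, the Minkowski product is $\vw*\vx=\ip{\vw}{\hat\vx}$. The Lorentz model $\Lb^d=\{\vx:\vx*\vx=1\}$ has two sheets. Points on the same sheet satisfy $\vx*\vx'\ge1$, with equality only if $\vx=\vx'$, and their distance is $d_\Lb(\vx,\vx')=\acosh(\vx*\vx')$. Points on different sheets have negative product and are regarded as infinitely far apart.

Fix $\vw$ with $\vw*\vw=-1$. For $\vx\in\Lb^d$, put $r=\asinh(\vw*\vx)$ and $\vp=(\vx+\sinh(r)\vw)/\cosh(r)$. Then
\[
\vx=\cosh(r)\,\vp-\sinh(r)\,\vw,\qquad \vp*\vp=1,\qquad \vp*\vw=0,
\]
and $\vp$ lies on the sheet of $\vx$ because $\vp*\vx=\cosh(r)>0$. We call $(\vp,r)$ the \emph{coordinates} of $\vx$. The following standard fact is all the geometry we need.

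\begin{lem}\label{lem:ball}
For $y\in\{\pm1\}$, the minimum of $y(\vw*\vz)$ over $d_\Lb(\vx,\vz)\le\alpha$ is $\sinh(yr-\alpha)$. It is attained only at the point with coordinates $(\vp,r-y\alpha)$.
\end{lem}
\begin{proof}
If $\vz$ lies in the ball and has coordinates $(\vp',r')$, then
\[
\cosh\alpha\ \ge\ \vx*\vz=\cosh(r)\cosh(r')\,(\vp*\vp')-\sinh(r)\sinh(r')\ \ge\ \cosh(r-r').
\]
The second inequality is an equality exactly when $\vp'=\vp$. So $|r-r'|\le\alpha$, and $r'=r-y\alpha$ occurs at exactly the stated point.
\end{proof}

\subsection{Margins in hyperbolic space}
Let $\Sc\subset\Lb^d\times\{\pm1\}$ be a training set of size $n$. The \emph{geometric margin} of a vector with $\vw*\vw<0$ is
\[
\margin_\Sc(\vw)=\min_{(\vx,y)\in\Sc}\asinh\Big(\frac{y(\vw*\vx)}{\sqrt{-\vw*\vw}}\Big),
\]
the least signed distance from a training point to the decision boundary \citep{cho}. A separator with $\vw*\vw\ge0$ has an empty boundary and is assigned margin $+\infty$; this case does not arise when some sheet carries both labels. The \emph{functional margin} on the perturbed examples is
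\[
M(\vw)=\min_{\va\in\Kc}\ip{\vw}{\va},\qquad\text{where}\quad
\Kc=\{y\hat\vz:\ (\vx,y)\in\Sc,\ d_\Lb(\vx,\vz)\le\alpha\}.
\]
By Lemma~\ref{lem:ball}, for $\vw*\vw<0$ the two are related by
\begin{equation}\label{eq:margins}
M(\vw)=\sqrt{-\vw*\vw}\;\sinh\big(\margin_\Sc(\vw)-\alpha\big).
\end{equation}
In particular, $M(\vw)>0$ implies $\margin_\Sc(\vw)>\alpha$.

\subsection{The robust logistic loss}
The function $f(s)=\ln(1+e^{-s})$ is convex and decreasing, and it satisfies
\begin{equation}\label{eq:f}
|f'(s)|\le\min\{1,f(s)\},\qquad f(s-\tfrac12)\le2f(s),\qquad
e^{-s}\ln2\le f(s)\le e^{-s}\ \ (s\ge0).
\end{equation}
With $q=e^{-s}$, these follow from $\frac{q}{1+q}\le\ln(1+q)\le q$, from $1+\sqrt e\,q\le(1+q)^2$, and from the concavity of $\ln(1+q)$ on $[0,1]$. The robust loss is
\[
L(\vw)=\frac1n\sum_{(\vx,y)\in\Sc}\ \max_{d_\Lb(\vx,\vz)\le\alpha}f\big(y(\vw*\vz)\big).
\]

\section{Learning a large-margin separator from adversarial examples}

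In round $k$, adversarial training takes a batch $\Sc_k$ of $m$ examples from $\Sc$. For each $(\vx_i,y_i)\in\Sc_k$, it picks a point $\vz_i$ within distance $\alpha$ of $\vx_i$ that maximizes the loss of $\vw_k$, breaking ties by any fixed rule. With $\va_i=y_i\hat\vz_i\in\Kc$, the update is
\begin{equation}\label{eq:gd}
\vw_{k+1}=\vw_k-\eta\vg_k,\qquad \vg_k=\frac1m\sum_{i=1}^m f'(\ip{\vw_k}{\va_i})\,\va_i .
\end{equation}
Let $L_k$ be the robust loss averaged over $\Sc_k$ instead of $\Sc$. Then $L_k(\vw_k)=\frac1m\sum_if(\ip{\vw_k}{\va_i})$ is the quantity in claim (A). The final output may be rescaled freely, since this changes neither the classifier nor its geometric margin.

\subsection{Fast convergence at every step size}

We work under the separability and boundedness hypotheses of \citet{weber}.

\begin{ass}\label{ass}
(1) Some $\bar\vw$ with $\bar\vw*\bar\vw=-1$ has $\margin_\Sc(\bar\vw)\ge\gamma_H>\alpha\ge0$. (2) Every point within distance $\alpha$ of a training point has Euclidean norm at most $R$.
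\end{ass}

Put $\mu=\sinh(\gamma_H-\alpha)$. By \eqref{eq:margins}, every $\va\in\Kc$ satisfies $\ip{\bar\vw}{\va}\ge\mu$ and $\norm{\va}\le R$. All our bounds are expressed through
\[
B_t=1+\frac1{2\eta}\left(\norm{\vw_0}+\frac{\norm{\bar\vw}}{\mu}\Big(\ln t+\frac{\eta R^2}{2}\Big)\right)^2,
\]
which grows like $\ln^2t$. We begin with full batches, $\Sc_k=\Sc$, so that $L_k=L$.

\begin{theorem}[Convergence]\label{thm:loss}
Under Assumption~\ref{ass}, run \eqref{eq:gd} with full batches, any $\eta>0$ and any $\vw_0\in\R^{d+1}$. Then
\[
L(\vw_t)\le\frac{2B_t}{t}\qquad\text{whenever}\quad t\ge(4\eta R^2B_t)^2 .
\]
In particular, $L(\vw_t)=O(\ln^2t/t)\to0$.
\end{theorem}

\begin{theorem}[Iteration complexity]\label{thm:margin}
In the same setting, let $\kappa\ge0$. If
\begin{equation}\label{eq:time}
t\ge\max\big\{(4\eta R^2B_t)^2,\ 3ne^{\kappa}B_t\big\},
\end{equation}
then $M(\vw_t)>\kappa$ and $\margin_\Sc(\vw_t)>\alpha$.

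In particular, take the step size $\eta=2c\mu^2/(\beta\sigma_{\max}^2R^2)$ of \citet{weber}, where $c,\beta,\sigma_{\max}$ are positive constants. There is a $T=O\big(\mu^{-4}\ln^4(2+1/\mu)\big)$ such that all $t\ge T$ satisfy
\[
M(\vw_t)>\sinh(\gamma_H-\alpha)\qquad\text{and}\qquad\margin_\Sc(\vw_t)>\alpha .
\]
If $\alpha\ge\gamma_H/2$, the geometric margin thus exceeds $\gamma_H-\alpha$. The implied constant depends only on $c,\beta,\sigma_{\max},R,n,\norm{\vw_0}$ and $\norm{\bar\vw}$.
\end{theorem}

In the original analysis, $\beta$ is the smoothness constant of $f$, and $\norm{\vw_0}$ and $\norm{\bar\vw}$ are set to $1$. The dependence on $n$ is already present in the original statement: there $\sigma_{\max}$ bounds the matrix $\sum_i\vz_i\vz_i^T$, whose top-left entry is at least $n$. For the geometric margin alone we may take $\kappa=0$, and \eqref{eq:time} then gives a bound polynomial in all parameters.

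\subsubsection{Convergence analysis}

The first step produces one good iterate, by the comparator argument of \citet{wu}.

\begin{lem}\label{lem:sum}
For any sequence of batches and any $t\ge1$, we have $\sum_{k<t}L_k(\vw_k)\le B_t$.
\end{lem}
\begin{proof}
Let $\vv=\mu^{-1}(\ln t+\eta R^2/2)\,\bar\vw$. Take $\va\in\Kc$, and put $s=\ip{\vw_k}{\va}$ and $q=-f'(s)\in(0,1)$. Since $\ip{\vv}{\va}\ge\ln t+\eta R^2/2$ and $f$ is convex,
\begin{align*}
\norm{\vw_k+\eta q\va-\vv}^2-\norm{\vw_k-\vv}^2
&=2\eta q\big(s-\ip{\vv}{\va}\big)+\eta^2q^2\norm{\va}^2\\
&\le2\eta q\,(s-\ln t)\ \le\ 2\eta\big(f(\ln t)-f(s)\big).
\end{align*}
The iterate $\vw_{k+1}$ is the average of the points $\vw_k+\eta q\va$ over $\va=\va_1,\dots,\va_m$. The squared norm is convex and $f(\ln t)\le1/t$, so
\[
\norm{\vw_{k+1}-\vv}^2-\norm{\vw_k-\vv}^2\le2\eta\big(1/t-L_k(\vw_k)\big).
\]
Summing over $k<t$ gives $\sum_{k<t}L_k(\vw_k)\le1+\norm{\vw_0-\vv}^2/(2\eta)\le B_t$.
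\end{proof}

The second step shows that the trajectory stays near its best point. It rests on two observations. First, \eqref{eq:f} gives $\norm{\vg_k}\le RL_k(\vw_k)$, and convexity of $f$ gives, for every $\vv$,
\[
\ip{\vg_k}{\vv-\vw_k}\le\frac1m\sum_if(\ip{\vv}{\va_i})-L_k(\vw_k)\le L_k(\vv)-L_k(\vw_k).
\]
Expanding the square therefore yields
\begin{equation}\label{eq:step}
\norm{\vw_{k+1}-\vv}^2\le\norm{\vw_k-\vv}^2+2\eta\big(L_k(\vv)-L_k(\vw_k)\big)+\eta^2R^2L_k(\vw_k)^2 .
\end{equation}
Second, a displacement of length at most $1/(2R)$ changes each $\ip{\vw}{\va}$, $\va\in\Kc$, by at most $1/2$. By \eqref{eq:f},
\begin{equation}\label{eq:double}
\norm{\vw-\vv}\le\frac1{2R}\quad\Longrightarrow\quad L(\vw)\le2L(\vv).
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:loss}]
Let $\vw_b$ have the smallest loss $\lambda$ among $\vw_0,\dots,\vw_{t-1}$. Lemma~\ref{lem:sum} gives $\lambda\le B_t/t$. We show by induction that $\norm{\vw_j-\vw_b}\le1/(2R)$ for $b\le j\le t$. If this holds at all indices $k$ with $b\le k<j$, then $\lambda\le L(\vw_k)\le2\lambda$ at those indices, by \eqref{eq:double}. Sum \eqref{eq:step} over them with $\vv=\vw_b$. The middle terms are nonpositive, so
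\[
\norm{\vw_j-\vw_b}^2\le t\cdot\eta^2R^2(2\lambda)^2\le\frac{4\eta^2R^2B_t^2}{t}\le\frac1{4R^2}.
\]
This completes the induction. At $j=t$, \eqref{eq:double} gives $L(\vw_t)\le2\lambda\le2B_t/t$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:margin}]
The largest summand of $nL(\vw)$ is $f(M(\vw))$. Hence Thm.~\ref{thm:loss}, \eqref{eq:time} and \eqref{eq:f} give
\[
f\big(M(\vw_t)\big)\le nL(\vw_t)\le\tfrac23e^{-\kappa}<e^{-\kappa}\ln2\le f(\kappa).
\]
So $M(\vw_t)>\kappa\ge0$, and $\margin_\Sc(\vw_t)>\alpha$ by \eqref{eq:margins}.

For the second part take $\kappa=\mu$, which is at most $R\norm{\bar\vw}$. As $\eta$ is a constant multiple of $\mu^2$, we have $B_t=O(\mu^{-4}\ln^2t)$ and $(\eta B_t)^2=O(\mu^{-4}\ln^4t)$ for $t\ge2$. Thus \eqref{eq:time} holds once $t/\ln^4t$ exceeds a constant multiple of $\mu^{-4}$.
\end{proof}

\begin{rmk}
\citet{weber} also describe discarding perturbations that are not misclassified. Suppose that, with full batches, we keep only the $\va_i$ with $\ip{\vw_k}{\va_i}\le0$. The proof of Lemma~\ref{lem:sum} applies unchanged, and each update now has loss at least $\ln2$. So $t$ updates can occur only if $t\ln2\le B_t$. This variant therefore stops after polynomially many steps, and it stops with $M(\vw)>0$, hence with geometric margin above $\alpha$.
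\end{rmk}

\subsubsection{Sampled batches}

The original algorithm allows random batches, although its analysis treats $\vg_k$ as a subgradient of the full loss. The same two steps cover the random case.

\begin{theorem}\label{thm:sgd}
Under Assumption~\ref{ass}, run \eqref{eq:gd} with any $\eta>0$ and any $\vw_0$, each batch consisting of $m\ge1$ fresh independent uniform draws from $\Sc$. Let $\delta\in(0,1)$ and $t\ge n(16\eta R^2B_t)^2/\delta^3$. With probability at least $1-\delta$,
\[
L(\vw_k)\le\frac{4B_t}{\delta t}\qquad\text{for all }t\le k\le2t .
\]
If also $t\ge6ne^\kappa B_t/\delta$ with $\kappa\ge0$, then on this event these iterates have $M(\vw_k)>\kappa$ and $\margin_\Sc(\vw_k)>\alpha$. Moreover, $L(\vw_k)\to0$ and $L_k(\vw_k)\to0$ almost surely.
\end{theorem}

The proof, given in Appendix~\ref{app:sgd}, replaces the distance to the best iterate by the distance to a sublevel set of $L$.

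\subsection{On the necessity of the two corrections}

The \emph{rescaled update} follows \eqref{eq:gd} by $\vw\gets\vw/\sqrt{-\vw*\vw}$, as in the printed algorithm. Claims (A) and (B) both fail for it.

\begin{theorem}\label{thm:rescale}
Let $0\le\alpha<\gamma_H$, and let $\Sc$ consist of the points $(\cosh\gamma_H,\pm\sinh\gamma_H,0)$ with labels $\pm1$. Then Assumption~\ref{ass} holds, but every $\vw$ with $\vw*\vw=-1$ has $L(\vw)\ge f(\mu)/2>0$. Moreover, if $\vw_0=(0,1,0)$ and $\eta\le1/\sinh(\gamma_H+\alpha)$, every iterate of the full-batch rescaled update misclassifies both points.
\end{theorem}
\begin{proof}
The vector $\bar\vw=(0,-1,0)$ has margin $\gamma_H$. No vector has a larger one, by Lemma~\ref{lem:ball}, because the two points are $2\gamma_H$ apart. So $\vw*\vw=-1$ implies $M(\vw)\le\mu$ by \eqref{eq:margins}, and hence $L(\vw)\ge f(\mu)/2$.

Now let $h=\sinh(\gamma_H+\alpha)$. At $\vw_0=-\bar\vw$, Lemma~\ref{lem:ball} gives $\va_\pm=(\pm\cosh(\gamma_H+\alpha),-h,0)$. The gradient step leads to $(1-\eta h|f'(-h)|)\,\vw_0$. This is a positive multiple of $\vw_0$, so rescaling returns $\vw_0$.
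\end{proof}

The condition on $\eta$ includes the step size of claim (B) when its free constant $c\in(0,1)$ is small. The next result shows that the geometric margin in Thm.~\ref{thm:margin} is best possible.

\begin{theorem}\label{thm:sharp}
For any $0\le\alpha<\theta<\gamma_H$, there are a training set on one sheet of $\Lb^2$ satisfying Assumption~\ref{ass} and a $\vw_0$ with $\vw_0*\vw_0=-1$ such that the full-batch iterates have $\margin_\Sc(\vw_t)=\theta$ for all $t$. This holds for every step size, with or without rescaling.
\end{theorem}

The construction, given in Appendix~\ref{app:sharp}, places all points at distance $\theta$ from a suboptimal hyperplane and balances them so that the gradient is parallel to its normal vector. If $\alpha<\gamma_H/2$, we may choose $\theta<\gamma_H-\alpha$, and geometric margin $\gamma_H-\alpha$ is never reached. A margin $\gamma_H-\varepsilon$ close to the optimum is still attainable: apply Thm.~\ref{thm:margin} with budget $\alpha=\gamma_H-\varepsilon$, at a cost of $\tilde O(1/\sinh^4\varepsilon)$ steps.

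\section{Conclusion and future work}

Convergence of adversarial training in hyperbolic space follows from a bound on the cumulative loss and an induction around the best iterate. The geometry enters only through Lemma~\ref{lem:ball}, so the loss bounds hold for any compact perturbation sets that some linear classifier separates strictly. We have not optimized the waiting time $(4\eta R^2B_t)^2$ or the dependence on $\delta$ in Thm.~\ref{thm:sgd}. It would be interesting to know how far an equally short argument can improve them.

\appendix

\section{Adversarial training with sampled batches}\label{app:sgd}

\begin{proof}[Proof of Thm.~\ref{thm:sgd}]
Let $\E_k$ denote expectation given the batches before round $k$. Then $\E_kL_k(\vv)=L(\vv)$ for every $\vv$ determined by those batches. Also $L_k\le nL$ pointwise.

Put $\epsilon=2B_t/(\delta t)$ and $C=\{\vv:L(\vv)\le\epsilon\}$. This set is closed and convex, and it contains all large multiples of $\bar\vw$. Let $D_k$ be the Euclidean distance from $\vw_k$ to $C$. Let $b$ be the first index with $D_b=0$, and let $\tau$ be the first later index with $D_\tau>1/(2R)$; either may be infinite.

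\emph{Step 1: Reaching $C$.} Lemma~\ref{lem:sum} gives $\E\sum_{k<t}L(\vw_k)\le B_t$. If $b\ge t$, this sum exceeds $\epsilon t$. By Markov's inequality, $\Pr(b\ge t)\le B_t/(\epsilon t)=\delta/2$.

\emph{Step 2: Staying near $C$.} Apply \eqref{eq:step} with $\vv$ the point of $C$ nearest to $\vw_k$. Either $\vv=\vw_k$ or $L(\vv)\le\epsilon<L(\vw_k)$, so the middle term has nonpositive conditional mean. Hence
\[
\E_k\big[D_{k+1}^2-D_k^2\big]\le\eta^2R^2\,\E_k\big[L_k(\vw_k)^2\big]\le n\eta^2R^2L(\vw_k)^2 .
\]
The event $\{b\le k<\tau\}$ is determined before round $k$, and on it $L(\vw_k)\le2\epsilon$ by \eqref{eq:double}. Therefore
\[
Z=\sum_{k<2t}\mathbf 1\{b\le k<\tau\}\,\big(D_{k+1}^2-D_k^2\big)
\qquad\text{satisfies}\qquad \E Z\le8n\eta^2R^2\epsilon^2t .
\]
The sum telescopes to $D_{\min\{\tau,2t\}}^2$ if $b<2t$, and it is zero otherwise. So $Z\ge0$, and $Z>1/(4R^2)$ when $\tau\le2t$. By Markov's inequality and the hypothesis on $t$,
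\[
\Pr(\tau\le2t)\le32n\eta^2R^4\epsilon^2t=\frac{128\,n\eta^2R^4B_t^2}{\delta^2t}\le\frac\delta2 .
\]

\emph{Step 3: Conclusion.} With probability at least $1-\delta$ we have $b<t$ and $\tau>2t$. Then $L(\vw_k)\le2\epsilon$ for $t\le k\le2t$. If $t\ge6ne^\kappa B_t/\delta$, this gives $nL(\vw_k)\le\frac23e^{-\kappa}$, and the margin bounds follow as in Thm.~\ref{thm:margin}.

Finally, take $t=2^j$ and $\delta=j^{-2}$. Since $B_t=O(j^2)$, the hypothesis on $t$ holds for large $j$. By the Borel--Cantelli lemma, almost surely $\max_{2^j\le k\le2^{j+1}}L(\vw_k)=O(j^42^{-j})$. So $L(\vw_k)\to0$, and $L_k(\vw_k)\le nL(\vw_k)\to0$.
\end{proof}

\section{A training set on which the margin never improves}\label{app:sharp}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}]
\emph{Step 1: Parameters.} Put $\epsilon=\theta-\alpha>0$ and fix an integer $n$ with $\ln(n-1)>2\gamma_H$. For $Q>0$, define labels $y_i$ and numbers $\varphi_1<\dots<\varphi_n$ by
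\[
y_i=1,\quad\sinh\varphi_i=Q+i\quad(i<n),\qquad\qquad y_n=-1,\quad\sinh\varphi_n=\sum_{i<n}(Q+i).
\]
Then $\sum_iy_i\sinh\varphi_i=0$. As $Q\to\infty$,
\[
\Delta:=\sum_iy_i\cosh\varphi_i=\sum_iy_ie^{-\varphi_i}\to0,\qquad\varphi_n-\varphi_{n-1}\to\ln(n-1).
\]
Fix $Q$ so large that $|\Delta|<n\tanh\epsilon$ and $\varphi_n-\varphi_{n-1}\ge2\gamma_H$. Define $\rho$ by $\tanh(2\rho)=\Delta/(n\tanh\epsilon)$.

\emph{Step 2: The data.} The vectors
\[
\vo=(\cosh\rho,\sinh\rho,0),\qquad\vu=(\sinh\rho,\cosh\rho,0),\qquad\ve=(0,0,1)
\]
are Minkowski-orthogonal, with $\vo*\vo=1$ and $\vu*\vu=\ve*\ve=-1$. The addition formulas give $\hat\vu=\sinh(2\rho)\,\vo-\cosh(2\rho)\,\vu$. Let $\Sc=\{(\vx_i,y_i)\}_{i\le n}$, where
\[
\vx_i=\cosh(\theta)\,\vp_i-y_i\sinh(\theta)\,\vu,\qquad\vp_i=\cosh(\varphi_i)\,\vo+\sinh(\varphi_i)\,\ve .
\]
These points lie on the upper sheet, and $\margin_\Sc(\vu)=\theta$. With $\psi=(\varphi_{n-1}+\varphi_n)/2$, the vector $\bar\vw=\sinh(\psi)\,\vo+\cosh(\psi)\,\ve$ has $\bar\vw*\bar\vw=-1$ and
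\[
y_i(\bar\vw*\vx_i)=y_i\cosh(\theta)\sinh(\psi-\varphi_i)\ge\sinh\gamma_H .
\]
So Assumption~\ref{ass} holds; a bound $R$ exists by compactness.

\emph{Step 3: The iterates.} Suppose $\vw_k$ is a positive multiple of $\vu$. By Lemma~\ref{lem:ball}, the adversarial examples are $\vz_i=\cosh(\epsilon)\,\vp_i-y_i\sinh(\epsilon)\,\vu$. They all have the same value of $y_i(\vw_k*\vz_i)$, so $-\vg_k$ is a positive multiple of $\sum_iy_i\hat\vz_i$. By the choice of $\rho$,
\[
\sum_iy_i\vz_i=\Delta\cosh(\epsilon)\,\vo-n\sinh(\epsilon)\,\vu=\frac{n\sinh\epsilon}{\cosh(2\rho)}\,\hat\vu .
\]
Hence $-\vg_k$ is a positive multiple of $\vu$, and so is $\vw_{k+1}$, whether or not it is rescaled. Starting from $\vw_0=\vu$, every iterate therefore has margin $\theta$.
\end{proof}

\end{document}
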